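# Optimal rates for extremes under interval censoring with an unknown inspection scheme

Claude

*Autonomous unpublished manuscript*

We study the extreme value index and the extreme quantiles of a lifetime that is observed only through inspections. The inspection times form a random closed set with unknown law, independent of the lifetime, and they are recorded only until the death is discovered. Right censoring, current status data and periodic check-ups with drop-out are special cases. We make two assumptions. The hazard rate is locally bounded and approaches a generalized Pareto hazard at a polynomial rate, and the last time at which a subject is seen alive has a cumulative hazard whose increments are comparable to those of the lifetime. For every such scheme and every real index, we find the local minimax rate and attain it without knowing the scheme. For a nonnegative index we do the same for extreme quantiles. When the complete inspection schedules are recorded, a simpler estimator is asymptotically normal at thresholds where the bias is negligible.

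## 1. Introduction

Let $X>0$ be a lifetime with distribution function (df) $F$ and right endpoint $\tau_F$. Write $\overline F=1-F$ and $\Lambda=-\log\overline F$. To say how long the longest-lived members of a population survive, one needs quantiles
$$x_\varepsilon=F^{\leftarrow}(1-\varepsilon)$$
at or past the edge of the data. Extreme value theory reaches them through a generalized Pareto approximation, whose shape is the extreme value index $\gamma_1$ of $F$.

Einmahl, Fils-Villetard and Guillou (2008) showed how to proceed when $X$ is right censored by an independent variable $Y$. They apply a classical estimator to the $k$ largest values of $X\wedge Y$ and divide by the fraction of uncensored values among them. This requires continuous monitoring. In many studies, however, subjects are seen only now and then. The fraction of uncensored values is then zero, the order statistics are unknown, and one may not know whether a lifetime exceeded a given threshold.

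We describe the inspections by a random closed set $S\subset[0,\infty)$ that contains $0$ and is independent of $X$. Its law is called the *scheme*. Put
$$Z=\sup\{s\in S:s<X\},\qquad R=\inf\{s\in S:s\ge X\},\qquad \inf\emptyset=\infty. \tag{1}$$
The subject is last seen alive at time $Z$ and found dead at time $R$. We observe $n$ independent copies of
$$(S\cap[0,R],\,Z,\,R). \tag{2}$$
For $S=[0,Y]$ this is exactly random right censoring, and for $S=\{0,Y\}$ it is current status data. In general, $S$ may combine any number of isolated visits and periods of monitoring, with any dependence among them.

Two visits already show the difficulty. Suppose that a subject is found alive at a moderate age $l$ and is seen again at an extreme age $r$. The outcome has probability $\overline F(r)/\overline F(l)$, which involves the center of $F$, where there is no model. One would like to remove $\overline F(l)$ by counting all subjects who were due to be inspected near $r$. But the later visits of those who died are not recorded, and $r$ may depend on $l$ in an arbitrarily irregular way. Robins and Ritov (1997) discuss related difficulties caused by irregular designs.

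Work on censored extremes has concentrated on right censoring. Besides the paper above, we mention Beirlant *et al.* (2007, 2019), Bladt and Rodionov (2023), Necir *et al.* (2026) and Bladt and Henningsen (2026). Parametric tail models have been fitted to interval-censored longevity data (Belzile *et al.*, 2022), and Sen and Tan (2007) use extreme value theory to estimate a cure rate from current status data. The nonparametric theory of interval censoring concerns fixed points and smooth functionals; see Groeneboom and Wellner (1992), Geskus and Groeneboom (1999) and Schick and Yu (2000). We know of no rate of convergence for $\gamma_1$ or $x_\varepsilon$ in the general model (2).

We show that, under conditions (F) and (H) below, the effective sample size is the number of subjects *seen alive* beyond the threshold. If there are $k$ of them, the stochastic error in $\gamma_1$ is of order $k^{-1/2}$, even when no death is ever timed. Balancing this error against the bias gives the optimal rate for each scheme. Knowing the scheme, or the visits planned for the dead, does not improve that rate.

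The main tool is an estimator of averages of $\Lambda$ whose error bound does not depend on the number or arrangement of the visits (Lemma 1). Its sequential weights are related to the decorrelation method of Deshpande *et al.* (2018). We analyze them by the quadratic drift argument familiar from Tassiulas and Ephremides (1992), and we handle the logarithm by the variational device of Nguyen *et al.* (2010). The three-point fit goes back to Pickands (1975), and the form of the lower bound to Hall and Welsh (1984).

Section 2 contains the estimators, the results and their proofs. In Section 3 we compute the optimal rate for several schemes.

## 2. Estimators and main results

Fix $A\ge1$ and $\beta>0$. Our condition on the lifetime is a version of the usual neighborhoods of generalized Pareto distributions (Falk *et al.*, 2011).

**(F)** $F$ has a hazard rate $h$. For some $x_*\in[0,A]$, $\sigma\in[1/A,A]$ and $\gamma_1\in[-A,A]$, the function $a(x)=\sigma+\gamma_1(x-x_*)$ is positive on $[x_*,\tau_F)$, and
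$$h\le A\ \text{ on }[0,x_*],\qquad |\log(ah)|\le A\overline F^{\,\beta}\ \text{ on }(x_*,\tau_F).$$

The hazard need not be continuous. Let $H$ be the df of $Z$, which may have atoms, and put $\Lambda_H=-\log\overline H$. Our only condition on the scheme is the following.

**(H$_n$)** $\Lambda_H(0)\le A$ and, for all $0\le x\le y$ with $\overline F(y)\ge1/n$,
$$A^{-1}\{\Lambda(y)-\Lambda(x)\}-A\le\Lambda_H(y)-\Lambda_H(x)\le A\{\Lambda(y)-\Lambda(x)\}+A.$$

We write (H) if this holds for all $n$. Under right censoring by a continuous $Y$, we have $\mathrm d\Lambda=p(z)\,\mathrm d\Lambda_H$, where $p(z)$ is the probability that an observation at $z$ is uncensored. Thus (H) holds for some $A$ if $\tau_H=\tau_F$ and $p(z)$ has a positive limit, as in Einmahl *et al.* (2008).

We first construct an estimator of an average of $\Lambda$ over a compact interval $I\subset(0,\tau_F)$. It uses a constant $B\ge1$ and a positive *reference hazard* $h_0$, which will later come from other data. For this construction we measure time on the scale $t=\Lambda_0(x)=\int_0^xh_0$. On that scale, write
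$$I=[b-\ell,b],\qquad \Lambda(t)=t+\varphi(t),$$
and replace $S$ by $S\cap[0,b]$. Let $\mathcal B$ be the set of absolutely continuous functions $\chi$ on $[0,b]$ with
$$\chi(0)=0,\qquad \int_0^b\chi'(t)^2(1+t)^2\,\mathrm dt\le B^2.$$
A *gap* is a component $(l,r)$ of the complement of $S$ with both endpoints in $S$. Put $c(l,r)=e^{r-l}-1$ and $T_I=\inf(S\cap I)$.

Take two groups of $N$ subjects. Let $\mu_I$ be the empirical distribution of $T_I$ among the subjects of the first group with $T_I<X$. If there are none, take any probability measure on $I$. Set $g(t)=\mu_I((t,b])$ and $f_1=g/N$.

The subjects of the second group are treated one at a time. Given $f_i$, define
$$w_i(l,r)=\frac{\bigl(\int_l^rf_i\bigr)_+}{c(l,r)}\ \text{ for each gap of }S_i,\qquad w_i(t)=f_i(t)_+\ \text{ for }t\in S_i.$$
Let $v_i$ be the function equal to $w_i(l,r)$ on each gap with $l<X_i$, to $w_i$ on $S_i\cap[0,X_i)$, and to zero elsewhere. Update by
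$$f_{i+1}=f_i-v_i+g/N. \tag{3}$$
Thus $g$ is released in $N$ equal portions, and $f_i$ is the part not yet covered by earlier subjects. Finally, put
$$\widehat m_I=\int t\,\mathrm d\mu_I(t)+\sup_{\chi\in\mathcal B}\sum_{i=1}^NW_i(\chi), \tag{4}$$
where
$$\begin{aligned}W_i(\chi)={}&\sum_{(l,r):\,l<X_i}w_i(l,r)\Bigl\{\chi(r)-\chi(l)+1-\mathbb 1_{\{X_i>r\}}e^{r-l+\chi(r)-\chi(l)}\Bigr\}\\&+w_i(X_i)\mathbb 1_{\{X_i\in S_i\}}-\int_{S_i\cap[0,X_i)}w_i(t)\,\mathrm dt.\end{aligned}$$
These quantities are almost surely determined by (2). Since $f_i\le1$, all weights lie in $[0,1]$, and the series converges absolutely. The maximization in (4) is a concave problem over a convex set.

We now return to the original time scale. A *GP function* is a function $\widehat\Lambda$ with $\widehat\Lambda'=1/\widehat a$, where $\widehat a$ is affine, defined on the interval where $\widehat a>0$. The slope of $\widehat a$ is its *index*. Let $D=4A+2$, and let $j_n$ be the largest integer with $ne^{-j_nD}\ge(\log n)^{10}$. The constants $j_0$ and $B$ depend only on $(A,\beta)$ and are specified in the proof of Theorem 1.

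*Step 1.* For $1\le j\le j_n$, let $x_j$ be the empirical $(1-e^{-jD})$-quantile of $Z$ in the first quarter of the sample. Put $I_j=[x_j,x_{j+1}]$. Given a reference hazard on $[0,x_j]$ and a group of subjects, the *fit at level $j$* is a GP function, defined on $[x_{j-5},x_j]$, that minimizes up to $1/n$
$$\max_{I\in\{I_{j-5},I_{j-3},I_{j-1}\}}\Bigl|\int\widehat\Lambda\,\mathrm d\mu_I-\widehat m_I\Bigr|.$$

*Step 2.* Split the second quarter into $j_n$ equal groups, and set $h_0=1$ on $[0,x_{j_0}]$. For $j=j_0,\dots,j_n-1$ in turn, compute the fit at level $j$ from group $j$ and set $h_0=1/\widehat a$ on $(x_j,x_{j+1}]$. If the fit is undefined or $\widehat a$ is not positive on $I_j$, set $h_0=1$ there.

*Step 3.* Compute the fit $\widehat\Lambda$ at level $J=\lfloor D^{-1}\log(n/k)\rfloor$ from the second half of the sample. Let $\widehat\gamma$ be its index, and put $\widehat x_\varepsilon=\widehat\Lambda^{-1}(\log(1/\varepsilon))$.

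To state the results, define
$$u_k=H^{\leftarrow}(1-k/n),\qquad \eta_k=k^{-1/2}+\overline F(u_k)^\beta,\qquad q_\gamma(d)=1+\int_0^{\log d}se^{\gamma s}\,\mathrm ds.$$
In Theorem 1 and Corollary 1, both $F$ and the scheme may change with $n$. The bounds are therefore uniform over the model.

**Theorem 1.** *Assume (F) and (H$_n$), and let $(\log n)^{10}\le k=o(n)$. Then*
$$\widehat\gamma-\gamma_1=O_{\mathbb P}(\eta_k).$$
*If $\varepsilon=\varepsilon_n$ is such that $d=\overline F(u_k)/\varepsilon\ge1$ and $\eta_k\log d\to0$, then also*
$$\widehat x_\varepsilon-x_\varepsilon=O_{\mathbb P}\bigl(\eta_k\,a(u_k)\,q_{\gamma_1}(d)\bigr).$$

The two terms of $\eta_k$ are balanced at
$$u_n^*=\inf\{x\ge0:n\overline H(x)\overline F(x)^{2\beta}\le1\},\qquad k_n^*=n\overline H(u_n^*). \tag{5}$$
These depend on the unknown scheme, but the level can be chosen from the data.

**Corollary 1.** *Assume (F) and (H$_n$).*

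(i) *In Step 3, let $J$ be the first $j\ge j_0$ with $jD+2\beta\Lambda_0(x_j)\ge\log n$, or $j_n$ if there is none. Then Theorem 1 holds with $u_n^*$ and $(k_n^*)^{-1/2}$ in place of $u_k$ and $\eta_k$.*

(ii) *There is an estimator of $\gamma_1$ that uses only $A$ and a lower bound $\beta_0>0$ for $\beta$ and has error $O_{\mathbb P}\bigl((\log\log n/k_n^*)^{1/2}\bigr)$.*

The rate in (i) cannot be improved near any lifetime distribution, for any scheme in the model.

**Theorem 2.** *Fix $F$ and a scheme satisfying (F) and (H). There are $c>0$ and dfs $\widetilde F_n$, with indices $\widetilde\gamma_n$, such that the following statements hold for large $n$.*

(i) *With the same scheme, $\widetilde F_n$ satisfies (F) and (H$_n$) with constants $(2A,\beta)$, and its value of $k_n^*$ has the same order as that of $F$.*

(ii) *The laws of the sample under $F$ and $\widetilde F_n$ have total variation distance at most $1/3$, even if all sets $S_i$ are recorded in full.*

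(iii) *$|\widetilde\gamma_n-\gamma_1|\ge c/\sqrt{k_n^*}$. If $\gamma_1\ge0$, $d=\overline F(u_n^*)/\varepsilon\ge e$ and $\log d=o(\sqrt{k_n^*})$, then the two $(1-\varepsilon)$-quantiles differ by at least $c\,a(u_n^*)q_{\gamma_1}(d)/\sqrt{k_n^*}$.*

*Hence every estimator, even one that knows the scheme, errs by at least half these amounts with probability at least $1/3$ under $F$ or under $\widetilde F_n$.*

If the sets $S_i$ are recorded in full, Step 2 and the weights are not needed. With $J$ as in Step 3, let $T_{i1},T_{i2},T_{i3}$ be the first points of $S_i$ in $I_{J-5},I_{J-3},I_{J-1}$. Parametrize a GP function $\Lambda_\vartheta$ by its value at $x_{J-5}$, the logarithm of its affine function at that point, and its index. Define $\zeta_i(\vartheta)\in\mathbb R^3$ by
$$\zeta_{ij}(\vartheta)=\mathbb 1_{\{T_{ij}<X_i\}}e^{\Lambda_\vartheta(T_{ij})}-\mathbb 1_{\{T_{ij}<\infty\}},\qquad j=1,2,3.$$
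Let $\check\vartheta$ solve $\sum_i\zeta_i(\vartheta)=0$, the sum being over the last three quarters of the sample, and let $\check\gamma$ be its index. Let $\check s^2$ be the last diagonal entry of $V^{-1}(\sum_i\zeta_i\zeta_i^\top)V^{-\top}$ at $\check\vartheta$, where $V$ is the Jacobian matrix of $\sum_i\zeta_i$.

**Theorem 3.** *Assume (F) and (H), and suppose that the sets $S_i$ are recorded in full. Let $k\ge(\log n)^{10}$ and $\sqrt k\,\overline F(u_k)^\beta\to0$. Then a solution exists with probability tending to one, $k\check s^2$ is bounded away from $0$ and $\infty$ in probability, and*
$$(\check\gamma-\gamma_1)/\check s\xrightarrow{d}\mathcal N(0,1).$$

We prove a limit law only in this case. The general estimator is designed to attain the optimal rate, and its constants and sample splitting have not been tuned for practical use.

The proofs rest on two lemmas. The first uses neither (F) nor (H).

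**Lemma 1.** *Suppose that $\varphi\in\mathcal B$, that $h/h_0\le B$ up to the right endpoint of $I$, and that $\pi=\mathbb P(T_I<X)>0$. Then, for every scheme,*
$$\mathbb E\min\Bigl\{1,\Bigl|\widehat m_I-\int\Lambda\,\mathrm d\mu_I\Bigr|\Bigr\}\le\frac{C}{\sqrt{N\pi}},$$
*where $C$ depends only on $B$ and an upper bound for $\ell$.*

**Proof.** We work on the reference scale and write $T=T_I$. Norms and inner products are those of $L^2[0,b]$. By the Cauchy–Schwarz inequality, every $\chi\in\mathcal B$ has total variation at most $B$. In particular,
$$e^{-B}\le e^t\overline F(t)\le e^B. \tag{6}$$
We condition on the first group until the last paragraph.

*The weights are small and almost cover $g$.* Put
$$E_i=\sum_{(l,r):\,l<X_i}w_i(l,r)^2c(l,r)+\int_{S_i\cap[0,X_i)}w_i^2.$$
On a gap with weight $w>0$, we have $\int_l^rf_i=wc(l,r)$ and $r-l\le c(l,r)$. Hence
$$\int_l^r(f_i-w)^2\le\int_l^rf_i^2-w^2c(l,r).$$
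On $S_i$ we have $(f_i-w_i)^2=f_i^2-w_i^2$. Together with (3), this gives
$$\|f_i-v_i\|^2\le\|f_i\|^2-E_i,\qquad \|f_i\|^2\le\|f_{i-1}-v_{i-1}\|^2+\frac2N\langle f_i,g\rangle, \tag{7}$$
where $f_0=v_0=0$.

Let $g_0(t)=\mathbb P(T>t\mid T<X)$, and let $\mathbb E_i$ denote expectation given the subjects before $i$. If we also condition on $S_i$, the mean of $E_i$ is
$$\overline E_i=\sum_{(l,r)}\overline F(l)w_i(l,r)^2c(l,r)+\int_{S_i}\overline Fw_i^2.$$
When $T_i$ is finite, it belongs to $S_i$. So $[0,T_i]$ consists of points of $S_i$ and complete gaps. By (6),
$$\sum_{r\le T_i}\frac{c(l,r)}{\overline F(l)}+\int_{S_i\cap[0,T_i]}\frac1{\overline F}\le e^B\Bigl\{\sum_{r\le T_i}(e^r-e^l)+\int_{S_i\cap[0,T_i]}e^t\,\mathrm dt\Bigr\}\le\frac{e^{2B}}{\overline F(T_i)},$$
because the expression in braces equals $e^{T_i}-1$. This is where the number and positions of the visits drop out. The Cauchy–Schwarz inequality now yields
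$$\int_0^{T_i}f_i\le\sum_{r\le T_i}w_i(l,r)c(l,r)+\int_{S_i\cap[0,T_i]}w_i\le e^B\bigl(\overline E_i/\overline F(T_i)\bigr)^{1/2}.$$
Since $\pi=\mathbb E\overline F(T)$, a second application gives
$$\langle f_i,g_0\rangle=\frac1\pi\mathbb E_i\Bigl[\overline F(T_i)\int_0^{T_i}f_i;\ T_i<\infty\Bigr]\le e^B\bigl(\mathbb E_iE_i/\pi\bigr)^{1/2}. \tag{8}$$

Write $y_i=\mathbb E\|f_i\|^2$, $e_i=\mathbb EE_i$, $y_0=e_0=0$ and
$$\Delta=\frac{2e^{2B}}{N\pi}+4\|g-g_0\|^2.$$
From (7), (8) and the arithmetic–geometric mean inequality, we obtain $e_i\le y_i$ and
$$y_i\le y_{i-1}-e_{i-1}+\frac{e_i}2+\frac{y_i}{4N}+\frac\Delta N.$$
Summation gives $y_i+\sum_{j<i}e_j\le\frac12\max_{j\le N}y_j+2\Delta$ for every $i\le N$. It follows that
$$\max_{i\le N}y_i\le4\Delta,\qquad \sum_{i=1}^Ne_i\le4\Delta. \tag{9}$$
We have $\sum_iv_i=g-(f_N-v_N)$, $\langle g,\varphi'\rangle=\int\varphi\,\mathrm d\mu_I$ and $\|\varphi'\|\le B$. Thus
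$$\mathbb E\Bigl|\sum_i\langle v_i,\varphi'\rangle-\int\varphi\,\mathrm d\mu_I\Bigr|\le2B\sqrt\Delta. \tag{10}$$

*The supremum in (4) estimates $\sum_i\langle v_i,\varphi'\rangle$.* Let $s(l,r)=\overline F(r)/\overline F(l)$. Define $\overline W_i(\chi)$ from $W_i(\chi)$ by replacing $\mathbb 1_{\{X_i>r\}}$ with $s(l,r)$, and $w_i(X_i)\mathbb 1_{\{X_i\in S_i\}}$ with $\int_{S_i\cap[0,X_i)}w_i\,\mathrm d\Lambda$. We have $x+1-e^{x-y}\le y$, with equality at $x=y$. Apply this to the increments of $\chi$ and $\varphi$ over each gap. Since the weights are nonnegative and $\varphi\in\mathcal B$,
$$\sup_{\chi\in\mathcal B}\sum_i\overline W_i(\chi)=\sum_i\langle v_i,\varphi'\rangle. \tag{11}$$

It remains to bound $\sum_i(W_i-\overline W_i)$. The contribution of the sets $S_i$ does not depend on $\chi$. It is a martingale with variance
$$\sum_i\mathbb E\int_{S_i\cap[0,X_i)}w_i^2\,\mathrm d\Lambda\le B\sum_ie_i.$$
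The contribution of the gaps is, up to sign,
$$\sum_i\sum_{(l,r)}\xi_i(l,r)e^{\chi(r)}e^{-\chi(l)},\qquad \xi_i(l,r)=w_i(l,r)e^{r-l}\bigl\{\mathbb 1_{\{X_i>r\}}-s(l,r)\mathbb 1_{\{X_i>l\}}\bigr\}. \tag{12}$$
Given $S_i$ and the earlier subjects, the $\xi_i(l,r)$ are multiples of disjoint increments of the martingale $\mathbb 1_{\{X_i>t\}}/\overline F(t)$. They are therefore centered and orthogonal. Moreover,
$$s(l,r)\le e^{B-(r-l)},\qquad 1-s(l,r)\le1-e^{-B(r-l)}\le B(1-e^{-(r-l)}),$$
so their conditional variances sum to at most $Be^B\overline E_i$.

Let $\mathcal H$ be the Hilbert space with squared norm $\psi(0)^2+\int_0^b\psi'(t)^2(1+t)^2\,\mathrm dt$. Evaluation at $t$ is represented by an element $K_t$ with $\|K_t\|_{\mathcal H}^2\le2$. For $\chi\in\mathcal B$ we have $\|e^{\pm\chi}\|_{\mathcal H}^2\le1+B^2e^{2B}$. The sum in (12) is the inner product in $\mathcal H\otimes\mathcal H$ of $e^\chi\otimes e^{-\chi}$ with
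$$\Xi=\sum_i\sum_{(l,r)}\xi_i(l,r)\,K_r\otimes K_l.$$
By orthogonality, $\mathbb E\|\Xi\|^2\le4Be^B\sum_ie_i$. Hence (9) gives
$$\mathbb E\sup_{\chi\in\mathcal B}\Bigl|\sum_i(W_i-\overline W_i)(\chi)\Bigr|\le C\sqrt\Delta.$$
With (10) and (11), the conditional mean of $|\widehat m_I-\int\Lambda\,\mathrm d\mu_I|$ is at most $C\sqrt\Delta$.

Finally, the number $\kappa$ of subjects in the first group with $T<X$ is binomial$(N,\pi)$. The function $g-g_0$ vanishes outside $I$, so $\mathbb E(\|g-g_0\|^2\mid\kappa)\le\ell/\kappa$ for $\kappa\ge1$. The lemma follows from $\mathbb E(\kappa^{-1};\kappa\ge1)\le2/(N\pi)$ and $\mathbb P(\kappa=0)\le e^{-N\pi}$. $\square$

**Lemma 2.** *Let $\Lambda_*$ be a GP function with affine function $a$ and index $\gamma_1\in[-A,A]$, and suppose that it increases by at most $L$ over an interval $U$. Let $U_1<U_2<U_3$ be compact subintervals of $U$, with $\Lambda_*$ increasing by at least $1/2$ between consecutive ones. Let $\mu_i$ be a probability measure on $U_i$. There are $\delta_0>0$ and $C$, depending only on $(A,L)$, with the following property. If a GP function $\widehat\Lambda$ with index $\widehat\gamma$ is defined on the three intervals and*
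$$\max_i\Bigl|\int(\widehat\Lambda-\Lambda_*)\,\mathrm d\mu_i\Bigr|\le\delta\le\delta_0,$$
*then*
$$|\widehat\gamma-\gamma_1|+\sup_U|\widehat a/a-1|+\sup_U|\widehat\Lambda-\Lambda_*|\le C\delta.$$

**Proof.** By the intermediate value theorem, there are $z_i\in U_i$ with $|\widehat\Lambda(z_i)-\Lambda_*(z_i)|\le\delta$. Put $d_i=\Lambda_*(z_{i+1})-\Lambda_*(z_i)\in[1/2,L]$. From $a(x)=a(z_2)\exp\{\gamma_1(\Lambda_*(x)-\Lambda_*(z_2))\}$, we obtain
$$z_3-z_2=a(z_2)\int_0^{d_2}e^{\gamma_1s}\,\mathrm ds,\qquad z_2-z_1=a(z_2)\int_0^{d_1}e^{-\gamma_1s}\,\mathrm ds.$$
The same identities hold for $\widehat\Lambda$, with $|\widehat d_i-d_i|\le2\delta$. The ratio of the two integrals is smooth in $(\gamma_1,d_1,d_2)$ and has a strictly positive derivative in $\gamma_1$. Monotonicity and compactness give $\widehat\gamma-\gamma_1=O(\delta)$, and then $\widehat a(z_2)/a(z_2)=1+O(\delta)$.

On $U$ we have $a(x)\asymp a(z_2)$ and $|x-z_2|\le Ca(z_2)$. Since $a$ and $\widehat a$ are affine, $\widehat a/a=1+O(\delta)$ on $U$. Integrating from $z_2$ gives the last bound. $\square$

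**Proof of Theorem 1.** Constants depend only on $(A,\beta)$. By (F), $|h-1/a|\le Ae^Ah\overline F^{\,\beta}$ on $(x_*,\tau_F)$. So there is a GP function $\Lambda_*$ with derivative $1/a$ such that
$$|\Lambda-\Lambda_*|\le Ae^A\beta^{-1}\overline F^{\,\beta}\quad\text{on }[x_*,\tau_F). \tag{13}$$

*The intervals.* Let $z_j^{\pm}=H^{\leftarrow}(1-e^{-jD\mp1})$. Then $\mathbb P(Z\ge z_j^-)\ge e^{-jD+1}$ and $\mathbb P(Z>z_j^+)\le e^{-jD-1}$. By Chebyshev's inequality, $z_j^-\le x_j\le z_j^+$ outside an event of probability $O(e^{jD}/n)$. Since $Z\le X$, these points lie in the range of (H$_n$), where the jumps of $\Lambda_H$ are at most $A$. With probability tending to one, therefore,
$$|\Lambda_H(x_j)-jD|\le A+1,\qquad 1\le j\le j_n. \tag{14}$$
We condition on the first quarter and assume (14). Note that
$$\{x_j<Z\le x_{j+1}\}\subset\{T_{I_j}<X\}\subset\{Z\ge x_j\}.$$
By (H$_n$) and the choice of $D$, it follows that
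$$1\le\Lambda(x_{j+1})-\Lambda(x_j)\le C,\qquad j-1\le\Lambda(x_j)\le Cj,\qquad \mathbb P(T_{I_j}<X)\asymp e^{-jD}. \tag{15}$$

*The reference hazard.* Call level $j$ of Step 2 successful if its three estimates $\widehat m_I$ are within $(\log n)^{-2}$ of $\int\Lambda\,\mathrm d\mu_I$. Take $j_0>A^2+6$, so that $x_{j_0-5}>x_*$. If $j_0$ and $n$ are large enough, then (13), (15) and Lemma 2 with $U=[x_{j-5},x_{j+1}]$ show that success at level $j$ implies
$$|h/h_0-1|\le C_1\{e^{-\beta j}+(\log n)^{-2}\}\quad\text{on }(x_j,x_{j+1}]. \tag{16}$$
Here $C_1$ depends on neither $j_0$ nor $B$. We fix $j_0$ so large that also $C_1e^{-\beta j_0}\le1/4$.

By (F) and (15), both $x_{j_0}$ and $\sup_{[0,x_{j_0}]}h$ are bounded by a constant. Suppose that levels $j_0,\dots,j-1$ are successful. Then $h/h_0$ is bounded on $[0,x_j]$, and each $I_i$ with $i<j$ has bounded length on the reference scale. Since $j_n\le\log n$,
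$$\int_0^{\Lambda_0(x_j)}\varphi'(t)^2(1+t)^2\,\mathrm dt\le C+C\sum_{i\le j_n}i^2\{e^{-2\beta i}+(\log n)^{-4}\}\le C'.$$
None of these bounds involves $B$. We can thus fix $B$ so that the hypotheses of Lemma 1 hold at level $j$ whenever all earlier levels are successful.

Group $j$ is independent of the earlier groups, and $N\pi\ge c(\log n)^9$ for its three intervals. By Lemma 1, level $j$ is the first failure with probability $O((\log n)^{-5/2})$. So all levels are successful with probability tending to one. On this event, Lemma 1 applies at every level up to $j_n$, and $|\Lambda_0-\Lambda|\le B$ on $[0,x_{j_n}]$.

*The final fit.* In Step 3 we have $N\pi\asymp k$. By (14) and (H$_n$), $\Lambda(x_J)-\Lambda(u_k)=O(1)$. Lemma 1 and (13) give $\widehat m_I-\int\Lambda_*\,\mathrm d\mu_I=O_{\mathbb P}(\eta_k)$ for the three intervals. Apply Lemma 2 with $U$ enlarged to contain $u_k$. It shows that
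$$\widehat\gamma-\gamma_1,\qquad \widehat a(u_k)/a(u_k)-1,\qquad \widehat\Lambda(u_k)-\Lambda(u_k)$$
are all $O_{\mathbb P}(\eta_k)$. This proves the first assertion.

For the second, (13) and these bounds give
$$x_\varepsilon=u_k+a(u_k)\int_0^{\log d+O(\eta_k)}e^{\gamma_1s}\,\mathrm ds,\qquad \widehat x_\varepsilon=u_k+\widehat a(u_k)\int_0^{\log d+O_{\mathbb P}(\eta_k)}e^{\widehat\gamma s}\,\mathrm ds.$$
Since $\eta_k\log d\to0$, the difference is at most
$$O_{\mathbb P}(\eta_k)\,a(u_k)\Bigl\{d^{\gamma_1}+\int_0^{\log d}(1+s)e^{\gamma_1s}\,\mathrm ds\Bigr\}.$$
The expression in braces is at most $Cq_{\gamma_1}(d)$. $\square$

**Proof of Corollary 1.** We work on the event where (14) holds and all levels of Step 2 are successful.

(i) Put $\Psi=\Lambda_H+2\beta\Lambda$. Then $jD+2\beta\Lambda_0(x_j)=\Psi(x_j)+O(1)$. This sequence has bounded increments and is bounded at $j_0$. By (15), it exceeds $\log n$ at $j_n$ when $n$ is large. Hence $\Psi(x_J)=\log n+O(1)$. The bound on the jumps of $\Lambda_H$ also gives
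$$\Psi(u_n^*)=\log n+O(1),\qquad\text{that is,}\qquad k_n^*\asymp\overline F(u_n^*)^{-2\beta}. \tag{17}$$
Both terms of $\Psi$ are nondecreasing, so each changes by $O(1)$ between $x_J$ and $u_n^*$. Since $J$ is independent of the second half of the sample, the last part of the preceding proof applies.

(ii) We use the method of Lepski (1990). Run Steps 1 and 2 with $\beta_0$, and split the second half into $M=\lceil16\log\log n\rceil$ groups. Let $\overline\gamma_j$ be the median of the $M$ indices fitted at level $j$. Put $s_j=(Me^{jD}/n)^{1/2}$ and $b_j=\overline F(x_{j-5})^\beta$.

By Lemmas 1 and 2, there is $C=C(A,\beta_0)$ such that each fitted index has error at most $C(s_j+b_j)$ with probability at least $3/4$. By Hoeffding's inequality, $|\overline\gamma_j-\gamma_1|\le C(s_j+b_j)$ for all $j_0\le j\le j_n$, outside an event of probability $j_ne^{-M/8}\to0$.

Select the smallest $j\ge j_0$ such that $|\overline\gamma_j-\overline\gamma_i|\le4Cs_i$ for all $j\le i\le j_n$. The first index $j^*$ with $b_{j^*}\le s_{j^*}$ has this property, so the selected estimator has error at most $6Cs_{j^*}$. As in (i), $s_{j^*}\asymp(k^*_{n/M})^{-1/2}$. Finally, $k^*_{n/M}\ge k_n^*/M$ by (5). $\square$

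**Proof of Theorem 2.** Write $u=u_n^*$, $t=\Lambda(u)$ and $\delta=c_0/\sqrt{k_n^*}$, where $c_0>0$ will be small. By (H) and (17), $t\asymp\log n$ and $\delta\asymp c_0e^{-\beta t}$. In particular, $\delta$ decreases at least as a power of $n$. Let
$$\omega(x)=\begin{cases}1,&\gamma_1\ne0,\\(x-u)/\sigma,&\gamma_1=0,\end{cases}\qquad \widetilde a=a(1+\delta\omega).$$
The function $\widetilde a$ is affine, with slope $\widetilde\gamma_n=\gamma_1(1+\delta)$ in the first case and $\widetilde\gamma_n=\delta$ in the second. Define $\widetilde F_n$ by the hazard
$$\widetilde h=h\ \text{ on }[0,u],\qquad \widetilde h=h/(1+\delta\omega)\ \text{ on }(u,\tau_F).$$
Its endpoint is again $\tau_F$. By (F), $|\omega|\le C(1+|\Lambda-t|)$ on $[x_*,\tau_F)$. Consequently, for $x\ge u$ and $s=\Lambda(x)-t$,
$$0\le\Lambda(x)-\widetilde\Lambda(x)\le C\delta s(1+s). \tag{18}$$

(i) Above $u$, we have $\widetilde a\widetilde h=ah$ and $1-\widetilde F_n\ge\overline F$. On $[x_*,u]$,
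$$|\log(1+\delta\omega)|\le C\delta e^{\beta(t-\Lambda)}\le A\overline F^{\,\beta}$$
if $c_0$ is small. Also $\widetilde a(x_*)\to\sigma$. This proves (F) with constant $2A$.

Let $T_x=\inf\{s\in S:s>x\}$, so that $\overline H(x)=\mathbb E\overline F(T_x)$. By (18), $(1-\widetilde F_n)/\overline F\to1$ uniformly where $\Lambda\le(2A+1)\log n$. Beyond that range, $1-\widetilde F_n\le2n^{-2A-1}$. Where $\Lambda\le2\log n$, condition (H) gives $\overline H\ge cn^{-2A}$. Thus both $\widetilde\Lambda_H-\Lambda_H$ and $\widetilde\Lambda-\Lambda$ tend to zero uniformly on this last range. This proves (H$_n$) with constant $2A$. The assertion about $k_n^*$ follows as in the proof of Corollary 1(i).

(ii) Condition on $S$ and write $T=T_u$. We enlarge the data by revealing $X$ unless $u<X\le T$. If $T\ge\tau_F$, the two laws agree. Otherwise put
$$s=\Lambda(T)-t,\qquad \alpha=e^{-s},\qquad \widetilde\alpha=e^{t-\widetilde\Lambda(T)}.$$
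The Kullback–Leibler divergence for one subject is
$$\overline F(u)\,\mathrm{kl}(\alpha,\widetilde\alpha)+\int_T^{\tau_F}\overline Fh\,\bigl\{\widetilde h/h-1-\log(\widetilde h/h)\bigr\}, \tag{19}$$
where kl is the divergence between Bernoulli laws. The expression in braces is at most $\delta^2\omega^2$. So the integral is at most $C\delta^2\overline F(T)(1+s)^2$.

The first term of (19) vanishes at $s=0$. For $s>0$, use
$$\mathrm{kl}(\alpha,\widetilde\alpha)\le\frac{(\alpha-\widetilde\alpha)^2}{\widetilde\alpha(1-\widetilde\alpha)}.$$
By (18), this is at most $C\delta^2e^{-s}(1+s)^4$ for $s\le2\log n$, and at most $Cn^{-2}$ for larger $s$. On $\{T<X\}$ we have $Z\ge T$ and $Z>u$. Hence
$$\mathbb E\bigl[\overline F(T)(1+s)^4;\ T<\tau_F\bigr]\le\mathbb E\bigl[(1+\Lambda(Z)-t)^4;\ Z>u\bigr]\le C\overline H(u),$$
where the last step uses the left inequality in (H). The divergence for the whole sample is thus at most $Cn\delta^2\overline H(u)+o(1)=Cc_0^2+o(1)$. For small $c_0$, Pinsker's inequality proves (ii).

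(iii) The assertion about the indices is immediate. Let $\gamma_1\ge0$, and let $\widetilde x_\varepsilon\ge x_\varepsilon$ be the quantile of $\widetilde F_n$. The functions $a$ and $\Lambda-\widetilde\Lambda$ are nondecreasing, and $\delta\omega\le1$ on $[u,x_\varepsilon]$. Therefore
$$\widetilde x_\varepsilon-x_\varepsilon\ge e^{-A}a(x_\varepsilon)\,(\Lambda-\widetilde\Lambda)(x_\varepsilon)\ge c\,\delta\,a(u)\,d^{\gamma_1}\int_u^{x_\varepsilon}\omega h.$$
The integral equals $\log d$ if $\gamma_1>0$, and it is at least $c(\log d)^2$ if $\gamma_1=0$. In both cases the right side is at least $c\,\delta\,a(u)q_{\gamma_1}(d)$. $\square$

**Proof of Theorem 3.** Condition on the first quarter and assume (14). Put $f=\overline F(x_{J-5})$, and let $\vartheta_*$ be the parameter of $\Lambda_*$. By (15),
$$\mathbb P(T_{ij}<X_i)\asymp k/n,\qquad \mathbb P(T_{ij}<\infty)\asymp k/(nf).$$
The vectors $f\zeta_i(\vartheta_*)$ are uniformly bounded and have second moments $O(k/n)$. By (13), their sum has mean $O(kf^\beta)=o(\sqrt k)$.

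Let $\zeta_i^0$ be defined with $\Lambda$ in place of $\Lambda_\vartheta$. The martingale $\mathbb 1_{\{X>x\}}e^{\Lambda(x)}$ has variance $e^{\Lambda(x)}-1$. So, for $z\in\mathbb R^3$,
$$\operatorname{Var}(z^\top\zeta_i^0)=\mathbb E\int\Bigl(\sum_jz_j\mathbb 1_{\{x<T_{ij}<\infty\}}\Bigr)^2\mathrm de^{\Lambda(x)}.$$
On each of $I_{J-6},I_{J-4},I_{J-2}$, the function $e^\Lambda$ increases by at least $c/f$. In their interiors the sum equals $\sum_{j\ge m}z_j\mathbb 1_{\{T_{ij}<\infty\}}$, with $m=1,2,3$ respectively. Each term $z_j\mathbb 1_{\{T_{ij}<\infty\}}$ is one of these sums or a difference of two. Hence $\operatorname{Var}(fz^\top\zeta_i^0)\asymp|z|^2k/n$. By (13), the same holds for $\zeta_i(\vartheta_*)$. Lindeberg's theorem therefore applies to every standardized linear combination of the coordinates of $f\sum_i\zeta_i(\vartheta_*)$.

On the three intervals, the first two derivatives of $\Lambda_\vartheta$ in $\vartheta$ are uniformly bounded near $\vartheta_*$. By Chebyshev's inequality, $(f/k)V=V_n+o_{\mathbb P}(1)$ uniformly on shrinking neighborhoods of $\vartheta_*$. The $j$th row of $V_n$ has the form $c_j\int\nabla\Lambda_{\vartheta_*}\,\mathrm d\nu_j$, where $c_j\asymp1$ and $\nu_j$ is a probability measure on the $j$th interval. Applying Lemma 2 to $\Lambda_{\vartheta_*+\delta z}$ and letting $\delta\to0$ shows that $V_n^{-1}$ is bounded. The inverse function theorem now gives a solution with probability tending to one.

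For any solution, the sums $\sum_i\mathbb 1_{\{T_{ij}<X_i\}}e^{\Lambda_\vartheta(T_{ij})}$ at $\check\vartheta$ and at $\vartheta_*$ have ratio $1+O_{\mathbb P}(k^{-1/2})$. Each interval thus contains a point where $\Lambda_{\check\vartheta}-\Lambda_*=O_{\mathbb P}(k^{-1/2})$. Lemma 2 gives $\check\vartheta-\vartheta_*=O_{\mathbb P}(k^{-1/2})$, and Taylor's formula yields
$$\sqrt k(\check\vartheta-\vartheta_*)=-V_n^{-1}\frac f{\sqrt k}\sum_i\zeta_i(\vartheta_*)+o_{\mathbb P}(1).$$
Finally, the entries of $(f^2/k)\sum_i\zeta_i\zeta_i^\top$ at $\vartheta_*$ have variance $O(1/k)$. Passing to $\check\vartheta$ changes only $O_{\mathbb P}(k)$ of the vectors $f\zeta_i$, each by $O_{\mathbb P}(k^{-1/2})$. So the ratio of $k\check s^2$ to the variance of the last coordinate of the leading term tends to one in probability. That variance is bounded away from $0$ and $\infty$. $\square$

## 3. Examples

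Condition (F) holds, for a suitable $A$, for the following members of the families used by Einmahl *et al.* (2008):

- the Burr tail $(b/(b+x^{\tau_1}))^{\lambda_1}$ with $\tau_1\ge1$, where $\beta=1/\lambda_1$;
- the reverse Burr distribution conditioned to be positive, where again $\beta=1/\lambda_1$;
- the logistic tail $2/(1+e^x)$, where $\beta=1$.

To check (H), fix $\ell>0$ and let $w(t)$ be the probability that $S$ meets $\{x:t<\Lambda(x)\le t+\ell\}$. From $\overline H(x)=\mathbb E\overline F(T_x)$, we get
$$e^{-\ell}w(\Lambda(x))\le\frac{\overline H(x)}{\overline F(x)}\le\sum_{j\ge0}e^{-j\ell}w(\Lambda(x)+j\ell).$$
Suppose that $w(t)\asymp e^{-\lambda t}$ as $t\to\infty$, for some $\lambda\ge0$. Then $\overline H\asymp\overline F^{\,1+\lambda}$, and (H) holds. For $F$ satisfying (F), the optimal rate for $\gamma_1$ is
$$(k_n^*)^{-1/2}\asymp n^{-\beta/(2\beta+1+\lambda)}. \tag{20}$$

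**Example 1.** *Arbitrary visits up to a last contact.*

Let $\mathbb P(Y>x)\asymp\overline F(x)^\lambda$ for $x<\tau_F$, with $\lambda>0$, and let $\{0,Y\}\subset S\subset[0,Y]$. For $\ell$ large enough, $w(t)\asymp e^{-\lambda t}$. All these schemes, from a single inspection to continuous monitoring, have the same optimal rate. With $p=1/(1+\lambda)$, it is $n^{-\beta p/(2\beta p+1)}$.

**Example 2.** *Periodic check-ups with drop-out.*

Let the visits take place at the ages $\Delta(U+j)$, $j=0,1,\dots$, up to a drop-out time $Y$. Here $\Delta>0$ is fixed, and $U$ is uniform on $(0,1)$ and independent of $Y$. The set $\{t<\Lambda\le t+\ell\}$ has length of order $e^{\gamma_1t}$.

If $\gamma_1\ge0$ and $Y$ is as in Example 1, the rate is the same as under continuous monitoring. If $\gamma_1<0$ and $\mathbb P(Y>\tau_F)>0$, then $\lambda=|\gamma_1|$, and the optimal rate is
$$n^{-\beta/(2\beta+1+|\gamma_1|)}.$$
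Continuous monitoring gives $n^{-\beta/(2\beta+1)}$ in this case. So for a negative index, periodic inspection costs a power of $n$, however short the fixed period is.

**Example 3.** *Bounded follow-up with later tracing.*

Suppose that monitoring stops at a time $Y_1\le y_0<\tau_F$. Without further data, $\gamma_1$ is not identified. Now let some of the survivors be traced once, at a later time $Y_2$, when only their status is recorded. Both the decision to trace and the time $Y_2$ may depend on $Y_1$ in an unknown and irregular way, and neither is seen for subjects who died before $Y_1$.

If the probability that a subject is due to be traced after time $x$ is of order $\overline F(x)^\lambda$, with $\lambda>0$, then Corollary 1 gives the rate (20). By Theorem 2 and Example 1, the rate would be no better if every traced subject had been monitored continuously up to $Y_2$.
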